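# SHARPMARK: OPTIMAL RECOVERY BOUNDS FOR UNBIASED MULTI-BIT LLM WATERMARKING VIA CLIPPED DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-bit watermark identifies the source of a text only if its whole message can be read back after editing. For the unbiased watermark UniCoMark, Zhao, Jia and Wang bound the probability of losing an $r$-bit message by $(2^r-1)\exp(-\Delta_{\min}L_{\rm eff}/2)$. Here $\Delta_{\min}$ is the relative distance of the code, and $L_{\rm eff}=k(1-2p)^2A^2/(A+B)$ for $A$ informative tokens, $B$ uninformative tokens, $k$ label bits per token and flip rate $p$. Their proof assumes independent bit flips, exactly balanced routing and exact decoding. We determine the best error exponent that can be guaranteed from $r,k,p,A,B$. Our scheme, `SharpMark`, keeps their sampler and decodes with the logarithm of a clipped Hamming distance. With the hash modelled as a random function, its finite-length bound holds for every language model and every attack made without the key. At every positive rate, no seed-routed code and no decoder can guarantee a larger exponent. The resulting payload threshold is asymptotically at least twice the earlier one, and under heavy insertion the gain is exponential in $k$. We also give a parameter-free decoder with an instance-wise optimality guarantee, and a polynomial-time decoder for every rate below the threshold.

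## 1 INTRODUCTION

An inference-time watermark ties the tokens of a large language model (LLM) to a secret key (Kirchenbauer et al., 2023). Multi-bit schemes use this tie to carry a message, such as the identity of a user (Qu et al., 2025; Feng et al., 2025). Their basic guarantee is a bound on the probability that the message is lost once the text has been edited.

UniCoMark (Zhao et al., 2026) comes with such a guarantee:

$$\Pr(\hat m\ne m)\le(2^r-1)\exp\Big(-\tfrac12\Delta_{\min}L_{\rm eff}\Big),\qquad L_{\rm eff}=k(1-2p)^2\frac{A^2}{A+B}.\tag{1}$$

Its authors report that the bound is loose and leave its tightening open. We ask three things of a replacement: i) **validity** for the actual sampler and for attacks that read the text, ii) **sharpness**, certified by a converse, and iii) **efficiency** of decoding. Each meets an obstacle. The $k$ bits of a label come from one token, so their errors are dependent, and (1) can then fail. Sphere-packing converses do not match random coding at low rates. Exhaustive decoding examines $2^r$ messages.

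Our starting point is that, once the text is fixed, unbiasedness makes the seeds of distinct contexts independent. The unit of evidence is therefore a token. We find the least favourable law of a token's errors and the metric matched to it. This metric stops penalizing a label beyond a certain distance, which limits the noise contributed by inserted tokens.

Table 1: Recovery guarantees for unbiased multi-bit watermarks. A dash means that we know of no converse.

| Work | Setting of the guarantee | Converse |
|---|---|---|
| UniCoMark (Zhao et al., 2026) | independent bit flips, exactly balanced routes | – |
| ArcMark (Gilani et al., 2026) | i.i.d. next-token distributions, no attack | capacity |
| CertMark (Batorski et al., 2026) | Gumbel-max sampling, any model | – |
| `SharpMark` | any model, any attack without the key | error exponent at every rate |

**Contributions.**

1. We replace (1) by a bound that assumes neither independent bits nor balanced routes, and we prove that its exponent is optimal at every rate (Theorem 1). We also strengthen (1) for UniCoMark's own code and metric (Proposition 1).
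2. For every unbiased sampler with finitely many labels, we determine the best error probability of order-blind decoding on each individual text, up to a subexponential factor (Theorem 2).
3. We reach the optimal payload threshold in nearly quadratic time, with exponentially small error (Theorem 3).

## 2 BACKGROUND

**Notation.** Logarithms are natural, $D$ is relative entropy and $H_2$ is binary entropy. We write $|z|$ for Hamming weight, $u$ for the uniform law on $\{0,1\}^k$, and $M=2^r$.

**Autoregressive LLM and seeds.** At step $j$ the model supplies a next-token law $P_j$, which may depend arbitrarily on the prompt and the earlier tokens. The *context* of a token is the string of the $n-1\ge1$ tokens before it. A keyed hash $F$ maps contexts to seeds. We model $F$ as a random function, so distinct contexts receive independent copies of a seed $S$.

**Multi-bit watermarking.** Fix a finite label set $\mathcal Y$ and a law $\nu$ on it with smallest mass $\nu_{\min}>0$. A *routed code* is a map $y(s,m)\in\mathcal Y$ such that $y(S,m)\sim\nu$ for each $m\in\{0,1\}^r$. It is *pairwise independent* if $y(S,m)$ and $y(S,v)$ are independent whenever $m\ne v$. UniCoMark has $\nu=u$ and $y(s,m)=c(m)_{R_s}\oplus a_s$. Here $c$ is a binary code of length $N_c$, the route $R_s$ lists $k$ coordinates, and $a_s$ is an independent uniform mask.

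**Unbiased watermarking.** A sampler is a kernel $W(t\mid P,y)$. It is *unbiased* if $\sum_y\nu(y)W(t\mid P,y)=P(t)$ for all $P$ and $t$. When a context appears for the first time, with seed $s$, the generator samples from $W(\cdot\mid P_j,y(s,m))$. At repeated contexts and in the first $n-1$ steps it samples from $P_j$.

**Attacks and decoders.** An *attack* is any randomized map from the generated text to a received text. It may use the message, the prompt, the model and the description of the scheme, but it has no other access to $F$. The detector reads the first occurrence of each distinct context in the received text. This gives $N$ *read positions*, with seeds $S_1,\dots,S_N$. A *decoder* is any randomized function of the received text and these seeds.

## 3 SHARPMARK

### 3.1 Overview

We take $\mathcal Y=\{0,1\}^k$ and $\nu=u$, and fix a map $\phi$ from tokens to $\{0,1\}^k$. Let $x_i$ be the value of $\phi$ on the token at read position $i$. The *mismatch* of a candidate message $v$ is

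$$Z_i(v)=x_i\oplus y(S_i,v).$$

For the true message we write $Z_i=Z_i(m)$. UniCoMark minimizes $\sum_i|Z_i(v)|$. We change this metric and specialize the code.

### 3.2 Embedding and Extraction

**Embedding.** The seed is a uniform pair $(G,a)\in\mathbb F_2^{k\times r}\times\mathbb F_2^k$, and $y((G,a),m)=Gm\oplus a$. This code is pairwise independent. It is UniCoMark's embedding with the Hadamard code: each row of $G$ names a coordinate, and the codeword is never stored. Drawing generator columns from the seed is also the approach of Gilani et al. (2026).

**Extraction.** For a slope $b\ge0$ and a clipping level $\tau\in[0,k]$, set

$$h(z)=1+b\min\{|z|,\tau\},\qquad \hat m\in\arg\min_v\sum_{i=1}^N\ln h\big(Z_i(v)\big).\tag{2}$$

### 3.3 Unbiased Sampling

We use the optimal-transport (OT) sampler of Zhao et al. (2026). Let $P_X$ be the law of $\phi(t)$ under $P$, and let $\pi$ be a coupling of $Y\sim u$ and $X\sim P_X$ that minimizes $\mathbb E|X\oplus Y|$. On the support of $P$,

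$$W(t\mid P,y)=2^k\,\pi(y,\phi(t))\,P(t)/P_X(\phi(t)).$$

The minimizer need not be unique. For the converse we take one with the largest $\Pr(X=Y)$. Our upper bounds hold for every unbiased sampler, including other tie rules and mixtures of $W$ with $P$.

## 4 MESSAGE ACCURACY ANALYSIS

We first identify the law of the seeds given the text. We then state the main theorem and compare it with (1). **Probabilities in this section are conditional on the message, the generated text and the received text.** Unconditional bounds follow by averaging. *Average error* means the error probability averaged over the $M$ messages.

### 4.1 Conditional Label Law and Flip Rate

Suppose the context of read position $i$ was first used in generation at step $j$, where the token $t_j$ was produced. Define

$$f_i(y)=\nu(y)\,W(t_j\mid P_j,y)/P_j(t_j).$$

If the context was never used in generation, put $f_i=\nu$. By unbiasedness, $f_i$ is a probability law. It does not depend on $m$.

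**Lemma 1** (Conditional independence). *The seeds $S_1,\dots,S_N$ are independent, and $S_i$ has density $(f_i/\nu)(y(s,m))$ with respect to the law of $S$. In particular, $y(S_i,m)\sim f_i$.*

Call position $i$ *silent* if $f_i=\nu$. Every new context created by the attack gives a silent position. A pair of texts has **profile $(A,B,p)$** if its read positions can be split into $B$ silent positions and a set $\mathcal A$ of $A\ge1$ others with

$$\frac1{kA}\sum_{i\in\mathcal A}\mathbb E|Z_i|\le p.$$

This differs from the bookkeeping behind (1) in two ways. First, each flip rate is conditional on the sampled token, because an attacker can choose which tokens to keep. For an unchanged token, averaging over that token gives the rate $p_i$ of Zhao et al. (2026). Second, a token substituted after an intact context need not be pure noise. If its position is not silent, it belongs to $\mathcal A$ with its actual flip rate.

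### 4.2 Recovery Bound under Textual Attacks

For $\varepsilon\in(0,1]$, $\rho\in(0,1]$ and $h$ as in (2), define

$$\Phi(\rho,b,\tau)=-\rho\ln\mathbb E_u h^{-1/\rho}-(1-\varepsilon)\ln\mathbb E_u h-\varepsilon\ln(1+bkp).\tag{3}$$

Each expectation is a binomial sum with $k+1$ terms. Let $\mathcal F$ be the set of laws on $\{0,1\}^k$ with mean weight at most $kp$, and put

$$E(R)=\sup_{\rho,b,\tau}\big[\Phi(\rho,b,\tau)-\rho R\big],\qquad C=\min_{f\in\mathcal F}D\big(\varepsilon f+(1-\varepsilon)u\,\big\|\,u\big).$$

**Theorem 1** (Sharp recovery bound). *Fix $k\ge1$ and $0<p<1/2$.*

*(a) Use a pairwise independent code, any unbiased sampler and the decoder (2). For every model, attack and message, every pair of texts with profile $(A,B,p)$, and every $\rho\in(0,1]$, we have, with $\varepsilon=A/N$,*

$$\Pr(\hat m\ne m)\le(2^r-1)^\rho\exp\big(-N\,\Phi(\rho,b,\tau)\big).\tag{4}$$

*(b) Let $N=A+B\to\infty$ with $A/N\to\varepsilon\in(0,1]$ and $(r\ln2)/N\to R>0$. For each $N$ there are a vocabulary, a label map and a family of models and attacks with the following property. Under the OT sampler, every routed code and every decoder have average error at least*

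$$\exp\big(-N(E(R)+o(1))\big)$$

*on some pair of texts with profile $(A,B,p)$ produced by a member of the family. If $R>C$, the family can be chosen so that this error tends to $1$.*

*(c) $E(R)>0$ if and only if $R<C$. For $\varepsilon=A/N$,*

$$NC\ge\max\Big\{\tfrac12L_{\rm eff},\ A\Big[k\big(\ln2-H_2(p)\big)-\ln\frac{eN}{A}\Big]\Big\}.\tag{5}$$

Thus $E(R)$ is the exact minimax error exponent at every positive rate, and $C$ is the exact payload threshold in nats per read token.

### 4.3 Effectiveness and Robustness from Theorem 1

**Effectiveness.** Plotkin's bound gives $\Delta_{\min}\le M/(2M-2)$. For large $r$, the bound (1) therefore covers at most $(1+o(1))L_{\rm eff}/4$ nats, whatever the code. By (5), the true threshold is at least $L_{\rm eff}/2$. When $B=0$ it equals $Ak(\ln2-H_2(p))$.

**Robustness.** Put $\kappa=\ln2-H_2(p)$ and take $k\ge2/\kappa$. Suppose the text is diluted until $N/A=e^{\kappa k/2-1}$. Then (5) still gives a threshold of at least $A\kappa k/2$ nats, whereas $L_{\rm eff}\le Ak\,e^{1-\kappa k/2}$. At fixed $p$, the quantity $L_{\rm eff}$ can thus understate the recoverable payload by a factor exponential in $k$.

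**Dependence within a token.** The independence assumption cannot simply be dropped from (1). By Lemma 7, the OT sampler can produce the mismatch law $\frac12\delta_0+\frac12u$, which has $p=1/4$. Take $B=0$. With probability $2^{-A}$ every position draws from the uniform component, and then the seeds say nothing about $m$. Every decoder therefore has average error at least $2^{-A}(1-2^{-r})$. For fixed $r$ and large $A$, this exceeds (1) whenever $\Delta_{\min}k>8\ln2$.

The next bound covers UniCoMark's own code and metric without that assumption.

**Proposition 1** (Arbitrary codes). *Use any binary code of relative distance $\Delta=\Delta_{\min}>0$, routes uniform on $[N_c]^k$, and the decoder minimizing $\sum_i|Z_i(v)|$. For $\lambda\ge0$ put $\alpha_\pm=1-\Delta+\Delta e^{\pm\lambda}$. For every $\rho\in(0,1]$,*

$$\Pr(\hat m\ne m)\le(2^r-1)^\rho\prod_{i=1}^N\mathbb E\Big[\alpha_-^{\rho(k-|Z_i|)}\alpha_+^{\rho|Z_i|}\Big].\tag{6}$$

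*Suppose also that the profile is $(A,B,p)$, with $0<p<1/2$, and that the bits of each $Z_i$ are independent. With $\omega=(1-2p)A/N$, the error is then at most $(2^r-1)\big(1-\Delta+\Delta\sqrt{1-\omega^2}\big)^{kN}$, which is strictly smaller than the bound in (1).*

### 4.4 Instance-Optimal and Efficient Recovery

The best $(b,\tau)$ depends on the profile, and Theorem 1(b) concerns a worst case. The next result addresses both points. It allows any $(\mathcal Y,\nu)$ and any map $\phi$ from tokens to a finite set $\mathcal X$.

Write $x=(x_i)_{i\le N}$ and $Y(v)=(y(S_i,v))_{i\le N}$. The *class* $T(y)$ of $y\in\mathcal Y^N$ consists of the sequences whose joint empirical distribution with $x$ equals that of $y$. There are at most $J=(N+1)^{|\mathcal X||\mathcal Y|}$ classes. With $\mathbf f=f_1\times\dots\times f_N$, define

$$\Psi=\sum_{T}\mathbf f(T)\min\{1,\,M\nu^N(T)\}.$$

A decoder is *order-blind* if it depends only on the multiset of pairs $(S_i,x_i)$. This includes UniCoMark's vote counts followed by any decoding algorithm.

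**Theorem 2** (Instance-optimal recovery). *The following hold for every unbiased sampler, model, attack and pair of texts.*

*(a) With a pairwise independent code, the decoder minimizing $\nu^N(T(Y(v)))$ has error at most $J\Psi$. In the setting of Theorem 1(a), $\Psi\le M^\rho e^{-N\Phi(\rho,b,\tau)}$ for all $\rho,b,\tau$.*

*(b) Let $\gamma>0$, and let $N$ and $r$ exceed a constant depending only on $\gamma$, $\nu$ and $|\mathcal X|$. Then every routed code with every order-blind decoder has average error at least $e^{-\gamma N}\Psi$.*

The decoder in (a) knows neither the model, the attack nor the profile. The code and decoder in (b) may be tuned to all three.

**Theorem 3** (Efficient recovery). *Fix $k$, $p\in(0,1/2)$, $\varepsilon\in(0,1]$ and $0<R<C$. Let $N\to\infty$ with $A/N\to\varepsilon$ and $(r\ln2)/N\to R$. There are a routed code and a decoder, both running in time $N^2\operatorname{polylog}N$, whose error is $e^{-\Omega(N)}$. This holds uniformly over unbiased samplers, models, attacks, messages and pairs of texts with profile $(A,B,p)$.*

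## 5 NUMERICAL EXAMPLES

We evaluate (4) for a 32-bit payload with $\rho=b=1$. The profiles are illustrative; we ran no experiments on language models.

**No attack.** Take $k=4$, $p=0.3$, $A=255$, $B=0$ and $\tau=4$. Then $\mathbb E_uh^{-1}=31/80$, and (4) is below $2^{32}(0.8525)^{255}<10^{-8}$. Here $L_{\rm eff}=163.2$, so (1) exceeds $1$ for every code with $\Delta_{\min}\le1/4$. The numerical gain in this example comes from the code.

**Under attack.** Take $k=8$, $p=1/8$, $A=100$, $B=900$ and $\tau=3$. Then $\mathbb E_uh=977/256$ and $\mathbb E_uh^{-1}=829/3072$. Hence $N\Phi>35.1$, and (4) is below $3\times10^{-6}$. Here $L_{\rm eff}=45$, so (1) exceeds $10^4$ for every binary code.

## 6 RELATED WORK

**Multi-bit watermarking.** The labels, masks, routing and sampler used here are those of Zhao et al. (2026). WeaveMark also combines coding with soft votes (Park et al., 2026). CertMark conditions on the emitted text, as Lemma 1 does, and derives error certificates and Chernoff bounds for Gumbel-max sampling (Batorski et al., 2026). PIVOT derives a moment-robust minimax score for rank statistics and decodes bit by bit (Zhang et al., 2026). To our knowledge, none of these works proves a matching converse for the exponent of exact recovery.

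**Fundamental limits.** Gilani et al. (2026) determine the capacity for i.i.d. next-token distributions. He et al. (2026) and Huang et al. (2026) study multi-bit limits under false-alarm constraints. Li et al. (2026) treat decoders that know the model, and their positive results under edits need a known or correctly guessed edit channel.

**Coding theory and robust testing.** The $\rho$-th power union bound is due to Gallager (1965). Clipping as a defence against contamination goes back to Huber (1965). Theorem 2(a) is a standard universal-decoding argument (Csiszár & Körner, 2011; Feder & Lapidoth, 1998). Random-coding bounds are known to be tight for independent and for random linear codewords (Gallager, 1973; Domb et al., 2013). Our converse must allow arbitrary dependence between codewords and silent positions at unknown places. It adapts the two-block argument of Shannon et al. (1967) and the Ramsey symmetrization of Komlós (1990), which Blinovsky brought to coding theory (see Bondaschi & Dalai, 2019). Theorem 3 uses concatenation (Forney, 1966); Qu et al. (2025) earlier assigned Reed–Solomon segments to tokens by hashing.

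## 7 CONCLUSION

We have determined the optimal exponent and the payload threshold for exact recovery in terms of $r,k,p,A,B$. The results have several limits. Attackers holding the key, or other outputs under the same key, are not covered. The converses concern routed codes, so they exclude encoders that adapt their labels to earlier errors. The vocabulary in Theorem 1(b) grows with $N$, and the factors in Theorem 2 are useful only asymptotically. The efficient decoder reaches the threshold $C$, but we do not show that it attains $E(R)$.

## A CONDITIONAL LAW OF THE SEEDS

*Proof of Lemma 1.* Fix a generated text $t$ of positive probability. It determines the laws $P_j$, the contexts $c_j$, and the set $\mathcal J$ of steps at which a context first appears. By the chain rule,

$$\Pr(t\mid F,m)=\prod_jP_j(t_j)\prod_{j\in\mathcal J}\frac{W\big(t_j\mid P_j,y(F(c_j),m)\big)}{P_j(t_j)}.$$

The factors of the second product involve $F$ at distinct contexts, and each has mean one by unbiasedness. Hence $\Pr(t\mid m)=\prod_jP_j(t_j)$, and the second product is the density of $F$ given $(m,t)$. The attack is independent of $F$ given $(m,t)$, so conditioning on its output leaves this density unchanged. That output fixes $N$ distinct contexts, and the claim follows from the product form. □

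The density of the read seeds depends only on $Y(m)$. Their law given $Y(m)$ is therefore the same as for i.i.d. copies of $S$. In particular, for a pairwise independent code and $v\ne m$, the sequence $Y(v)$ has law $\nu^N$ given $Y(m)$.

## B UPPER BOUNDS

### B.1 A bound for additive metrics

**Lemma 2** (Token-level error bound). *Let $h$ be any positive function on $\{0,1\}^k$. With a pairwise independent code, a minimizer of $\sum_i\ln h(Z_i(v))$ satisfies, for $0<\rho\le1$,*

$$\Pr(\hat m\ne m)\le(M-1)^\rho\big(\mathbb E_uh^{-1/\rho}\big)^{\rho N}\prod_i\mathbb E\,h(Z_i).$$

*Proof.* Condition on $(Z_i)_i$. For $v\ne m$ the $Z_i(v)$ are independent and uniform. Markov's inequality for $\prod_ih(Z_i(v))^{-1/\rho}$ gives

$$\Pr\Big(\prod_ih(Z_i(v))\le\prod_ih(Z_i)\ \Big|\ (Z_i)_i\Big)\le\big(\mathbb E_uh^{-1/\rho}\big)^N\prod_ih(Z_i)^{1/\rho}.\tag{7}$$

Sum over $v$, use $\min\{1,a\}\le a^\rho$, and take expectations. The $Z_i$ are independent by Lemma 1. □

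### B.2 Proofs of Theorems 1(a) and 2(a)

*Proof of Theorem 1(a).* A silent position has $\mathbb Eh(Z_i)=\mathbb E_uh$. Since $h(z)\le1+b|z|$, the arithmetic–geometric mean inequality gives $\prod_{i\in\mathcal A}\mathbb Eh(Z_i)\le(1+bkp)^A$. Substitute these into Lemma 2. □

*Proof of Theorem 2(a).* The classes of $\nu^N$-mass at most $a$ have total mass at most $Ja$. Given $Y(m)\in T$, a union bound therefore bounds the error by $\min\{1,MJ\nu^N(T)\}$. Averaging over $T$ gives at most $J\Psi$.

In the setting of Theorem 1(a), $\prod_ih(x_i\oplus y_i)$ is constant on each class. Hence $\nu^N(T(Y(m)))$ is at most the right side of (7). The computation just made then gives $\Psi\le M^\rho e^{-N\Phi}$. □

### B.3 Proof of Proposition 1

*Proof.* The mask makes $Y(m)$ independent of the routes. By Appendix A, the routes are therefore independent and uniform given $(Z_i)_i$. For each of the $kN$ mismatch bits $o$, let $\sigma_o=1$ if the bit is $0$ and $\sigma_o=-1$ otherwise.

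A competitor at relative distance $\delta\ge\Delta$ wins or ties only if $\sum_o\xi_o\sigma_o\le0$, where the $\xi_o$ are independent Bernoulli($\delta$) variables. Put $\lambda'=\lambda\Delta/\delta$. By convexity of the exponential,

$$1-\delta+\delta e^{-\lambda'\sigma}\le1-\delta+\delta\Big(1-\frac\Delta\delta+\frac\Delta\delta e^{-\lambda\sigma}\Big)=1-\Delta+\Delta e^{-\lambda\sigma}.$$

By Chernoff's inequality with parameter $\lambda'$, the competitor wins or ties with conditional probability at most $\prod_i\alpha_-^{k-|Z_i|}\alpha_+^{|Z_i|}$. The last step of Lemma 2 now gives (6).

For independent bits take $\rho=1$. The average of $\mathbb E\sigma_o$ is at least $\omega$. By the arithmetic–geometric mean inequality, the product in (6) is at most

$$\Big(1-\Delta+\Delta\Big[\frac{1+\omega}2e^{-\lambda}+\frac{1-\omega}2e^{\lambda}\Big]\Big)^{kN}.$$

The minimum of the bracket over $\lambda\ge0$ is $\sqrt{1-\omega^2}<1-\omega^2/2$. Finally, $kN\omega^2=L_{\rm eff}$. □

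## C LOWER BOUND FOR EVERY ROUTED CODE

In this appendix, $\mathbb E$ and $\Pr$ refer to i.i.d. copies of $S$, without conditioning on a text.

### C.1 Confusable pairs

Fix $\delta>0$. Call two distinct messages $m,v$ *confusable* if the joint law $\mu$ of $(y(S,m),y(S,v))$ satisfies

$$\mu^{j}(U\times U)\ge e^{-\delta j}\,\nu^j(U)^2\qquad\text{for all }j\ge0\text{ and }U\subseteq\mathcal Y^j.$$

**Lemma 3** (Existence of a confusable pair). *There is $M_0=M_0(\delta,\nu)$ such that, in any routed code, any $M_0$ messages contain a confusable pair.*

*Proof.* Let $K=|\mathcal Y|$ and let $s$ be a large integer. Order the messages. Colour each pair $m<v$ by its joint law, viewed as a $K\times K$ matrix with entries rounded down to multiples of $1/s$. There are finitely many colours. By Ramsey's theorem, for $M_0$ large enough there are $2s$ messages whose pairs all have one colour. Let $\mu$ be the joint law of the first two.

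Let $V,V'\in\mathbb R^{\mathcal Y}$ be the empirical distributions of the labels $y(S,m)$ over the first $s$ and the last $s$ of these messages. Entrywise, $\mathbb EVV'^\top$ is within $1/s$ of $\mu$. Both $\mathbb EVV^\top$ and $\mathbb EV'V'^\top$ are within $2/s$ of $(\mu+\mu^\top)/2$. Thus $\mathbb E(V_a-V'_a)^2\le6/s$ for each $a$. By Cauchy–Schwarz, $\Lambda=\mathbb EVV^\top$ is entrywise within $\eta=1/s+\sqrt{6/s}$ of $\mu$. Also $\Lambda\succeq\nu\nu^\top$, since the difference is the covariance matrix of $V$.

Define

$$\Lambda'(a,a')=(\Lambda(a,a')-\eta)_++K\eta\,\mathbf 1\{a=a'\}.$$

Then $\Lambda'-\Lambda$ equals $K\eta I$ minus a symmetric matrix with entries in $[0,\eta]$, so $\Lambda'\succeq\Lambda\succeq\nu\nu^\top$. Off the diagonal, $0\le\Lambda'\le\mu$. On the diagonal, $0\le\Lambda'\le\mu+K\eta$ and $\mu\ge\nu_{\min}^2-\eta$. For $s$ large in terms of $\delta$ and $\nu$, we get $0\le\Lambda'\le e^\delta\mu$ entrywise. Tensor powers preserve the order on positive semidefinite matrices, so

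$$\mu^j(U\times U)\ge e^{-\delta j}\,\mathbf 1_U^\top\Lambda'^{\otimes j}\mathbf 1_U\ge e^{-\delta j}\nu^j(U)^2.\qquad\square$$

### C.2 Collisions inside a class

For a class $T$, let $n_T=\#\{m:Y(m)\in T\}$ and $\lambda_T=\mathbb En_T=M\nu^N(T)$. Put

$$J'=2J(N+1),\qquad c_N=\frac{\nu_{\min}\,e^{-\delta N}}{8M_0J'^2}.$$

**Lemma 4** (Collision bound). *If $M\ge2M_0$, then $\mathbb E(n_T-1)_+\ge c_N\min\{\lambda_T,\lambda_T^2\}$.*

*Proof.* For $y\in T$ and $0\le j\le N$, let $T'_j$ be the class of $y_{1:j}$ relative to $x_{1:j}$. Let $T''_j$ be the class of $y_{j+1:N}$ relative to $x_{j+1:N}$. For fixed $j$, the sets $T'_j\times T''_j$ partition $T$ into at most $J$ pieces.

The pieces of mass below $\nu^N(T)/J'$, over all $N+1$ values of $j$, cover at most half the mass of $T$. Fix $y\in T$ outside all of them. The masses $a_j=\nu^j(T'_j)$ and $d_j=\nu^{N-j}(T''_j)$ then satisfy

$$a_jd_j\ge\nu^N(T)/J',\qquad a_0=1,\qquad a_{j+1}\ge\nu_{\min}a_j.$$

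The last inequality holds because $T'_j\times\{y_{j+1}\}\subseteq T'_{j+1}$.

Let $j$ be the largest index with $Ma_j\ge2M_0$. Reveal $S_1,\dots,S_j$, and let $\mathcal L$ be the set of messages whose first $j$ labels lie in $T'_j$. Then $\mathbb E|\mathcal L|=Ma_j$. Repeated use of Lemma 3 extracts at least $(|\mathcal L|-M_0)/2$ disjoint confusable pairs from $\mathcal L$.

The remaining seeds are independent of the revealed ones. Each extracted pair therefore has both suffixes in $T''_j$ with probability at least $e^{-\delta N}d_j^2$. The number of pairs for which this happens is at most $(n_T-1)_+$. Hence

$$\mathbb E(n_T-1)_+\ge\frac{Ma_j-M_0}2\,e^{-\delta N}d_j^2\ge\frac14e^{-\delta N}Ma_jd_j^2.$$

If $j=N$, then $Ma_jd_j^2=\lambda_T$. If $j<N$, maximality gives $Ma_j<2M_0/\nu_{\min}$, and so

$$Ma_jd_j^2=\frac{(Ma_jd_j)^2}{Ma_j}\ge\frac{\nu_{\min}\lambda_T^2}{2M_0J'^2}.\qquad\square$$

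### C.3 Proof of Theorem 2(b)

**Lemma 5** (Error under a symmetric law). *Let $q$ be a probability law on classes. Suppose that, under each message $m$, the seeds have density $q(T)/\nu^N(T)$ on the event $Y(m)\in T$. If $M\ge2M_0$, the average error $P_e$ of any decoder satisfies*

$$P_e\ge c_N\sum_Tq(T)\min\{1,\lambda_T\},\qquad 1-P_e\le\sum_Tq(T)\min\{1,1/\lambda_T\}.$$

*Proof.* By a change of measure,

$$P_e=\sum_T\frac{q(T)}{\lambda_T}\,\mathbb E\,\#\{m\ne\hat m:Y(m)\in T\}.$$

The count is at least $(n_T-1)_+$, so Lemma 4 gives the first claim. Likewise $1-P_e=\sum_T(q(T)/\lambda_T)\Pr(Y(\hat m)\in T)$, and $\Pr(Y(\hat m)\in T)\le\Pr(n_T\ge1)\le\min\{1,\lambda_T\}$. □

*Proof of Theorem 2(b).* Permute the seeds by a uniformly random permutation of the positions that preserves $x$. This does not affect an order-blind decoder. These permutations act transitively on each class, and $\nu^N$ is constant on each class. The density in Lemma 1 therefore becomes $\mathbf f(T)/\nu^N(T)$ on $\{Y(m)\in T\}$. Lemma 5 gives $P_e\ge c_N\Psi$. Take $\delta=\gamma/2$, and take $N$ and $r$ large enough that $c_N\ge e^{-\gamma N}$ and $M\ge2M_0$. □

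## D SHARPNESS OF THE RECOVERY THEOREM

### D.1 The least favourable mismatch law

We use Gibbs' inequality

$$D(Q\|P)\ge\mathbb E_Q\psi-\ln\mathbb E_Pe^\psi,\quad\text{with equality if }Q\propto Pe^\psi.\tag{8}$$

For laws $f,Q_1,Q_0$ on $\{0,1\}^k$, write

$$\bar Q=\varepsilon Q_1+(1-\varepsilon)Q_0,\qquad \Gamma=\varepsilon D(Q_1\|f)+(1-\varepsilon)D(Q_0\|u).$$

Let $\mathcal F_0$ be the compact convex set of those $f\in\mathcal F$ whose largest mass is at $0$.

**Lemma 6** (Variational formula). *For $R\ge0$,*

$$E(R)=\min_{f,Q_1,Q_0}\Big\{\Gamma+\big(D(\bar Q\|u)-R\big)_+\Big\},\tag{9}$$

*whether $f$ ranges over $\mathcal F$ or over $\mathcal F_0$.*

*Proof.* The minima exist by compactness and lower semicontinuity. Apply (8) with $\psi=\ln h$ to both terms of $\Gamma$, and with $\psi=-\rho^{-1}\ln h$ to $D(\bar Q\|u)$. The expectations of $\ln h$ cancel. Since $\mathbb E_fh\le1+bkp$ for $f\in\mathcal F$,

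$$\Gamma+\rho D(\bar Q\|u)\ge\Phi(\rho,b,\tau).\tag{10}$$

As $a_+\ge\rho a$, the minimum over $\mathcal F$ is at least $E(R)$.

We next fix $\rho\in(0,1]$ and construct a case of equality in (10) with $f\in\mathcal F_0$. For $b>0$ put

$$\bar h(z)=\frac{h(z)}{1+b\tau}=\min\Big\{1,\frac{1+b|z|}{1+b\tau}\Big\},\qquad \theta(b,\tau)=\frac{\mathbb E_u\bar h}{\mathbb E_u\bar h^{-1/\rho}}.$$

The function $\theta$ is continuous, is strictly decreasing in $\tau$, and equals $1$ at $\tau=0$. Let $\tau=\tau(b)$ be the largest value in $[0,k]$ with $\theta\ge1-\varepsilon$. It is positive, and strict monotonicity makes it continuous in $b$.

Take $\bar Q\propto\bar h^{-1/\rho}$ and $Q_0\propto\bar h$. Then $\bar Q/Q_0=\theta\bar h^{-1-1/\rho}\ge1-\varepsilon$, so $Q_1=(\bar Q-(1-\varepsilon)Q_0)/\varepsilon$ is a probability law. Define

$$f\ \propto\ Q_1/h\ \propto\ \theta\bar h^{-1-1/\rho}-(1-\varepsilon).$$

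This law is nonincreasing in $|z|$. If $\tau<k$, then $\theta=1-\varepsilon$, and $f$ vanishes where $|z|\ge\tau$. In every case, $h(z)=1+b|z|$ on the support of $f$.

The mean weight of $f$ is continuous in $b$, with the following limits.

- As $b\to0$, both $\bar h$ and $\theta$ tend to $1$. Thus $f\to u$, and the mean weight tends to $k/2$.
- As $b\to\infty$ with $\varepsilon<1$, we have $\theta(b,1)\le2^k(1+b)^{-1/\rho}\to0$. Eventually $\tau<1$ and $f=\delta_0$.
- As $b\to\infty$ with $\varepsilon=1$, we have $\tau=k$ and $f\propto(1+b|z|)^{-1-1/\rho}$, which tends to $\delta_0$.

Some $b$ therefore gives mean weight exactly $kp$. For this $b$ we have $f\in\mathcal F_0$ and $\mathbb E_fh=1+bkp$. Moreover $Q_1\propto fh$, $Q_0\propto uh$ and $\bar Q\propto uh^{-1/\rho}$. All three uses of (8) are equalities, and so is (10).

The objective in (9) equals $\max_{0\le\rho\le1}\{\Gamma+\rho(D(\bar Q\|u)-R)\}$. On the convex set where $f\in\mathcal F_0$ and $\Gamma<\infty$, the expression in braces is convex and lower semicontinuous in $(f,Q_1,Q_0)$. It is affine in $\rho$, and $[0,1]$ is compact. Under these conditions the minimax theorem of Sion (1958) exchanges the two optimizations. For $\rho>0$, the equality case shows that the inner infimum is at most $E(R)$. For $\rho=0$ it is $0$, and $E(R)\ge0$ follows by taking $b=0$ and $\rho\to0$. Thus the minimum over $\mathcal F_0$ is at most $E(R)$. □

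### D.2 Realization by the OT sampler

**Lemma 7** (Realization). *Let $f$ be a law on $\{0,1\}^k$ whose largest mass is at $0$. There is a label law $P_X$ for which the coupling of Section 3.3 gives $Y$ the law $f$ conditionally on $X=0$.*

*Proof.* Draw $Y\sim u$. Put $X=0$ with probability $f(Y)/f(0)$, and $X=Y$ otherwise. Let $P_X$ be the law of $X$. Given $X=0$, the law of $Y$ is $f$.

Every coupling of $u$ and $P_X$ costs at least $\mathbb E|Y|-\mathbb E|X|$, and this one attains that value. It also puts the largest possible mass, $\min\{u(y),P_X(y)\}$, on each diagonal entry. It is the only coupling that does so, because all remaining mass must go to $X=0$. □

### D.3 Proof of Theorem 1(b) and (c)

*Proof of Theorem 1(c).* By Lemma 6, $E(R)=0$ exactly when some triple has $\Gamma=0$ and $D(\bar Q\|u)\le R$. The triples with $\Gamma=0$ give precisely the laws $\bar Q=\varepsilon f+(1-\varepsilon)u$. Hence $E(R)=0$ if and only if $R\ge C$. Taking $R=C$ also shows that the minimum defining $C$ is attained in $\mathcal F_0$.

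Let $Q=\varepsilon f+(1-\varepsilon)u$ with $f\in\mathcal F$. Apply (8) with $\psi(z)=\omega(k-2|z|)$, where $\omega=\varepsilon(1-2p)$. Since $\ln\cosh\omega\le\omega^2/2$, we get $D(Q\|u)\ge k\omega^2/2=L_{\rm eff}/(2N)$.

Next, subadditivity and concavity of entropy give $H(f)\le kH_2(p)$. Therefore

$$H(Q)\le\varepsilon kH_2(p)+(1-\varepsilon)k\ln2+H_2(\varepsilon).$$

Now use $D(Q\|u)=k\ln2-H(Q)$ and $H_2(\varepsilon)\le\varepsilon\ln(e/\varepsilon)$. This proves (5). □

*Proof of Theorem 1(b).* Take a minimizer $(f,Q_1,Q_0)$ of (9) with $f\in\mathcal F_0$, and let $P_X$ be given by Lemma 7.

*The family.* The vocabulary consists of a separator and the tokens $(i,z)$, for $2-n\le i\le N$ and $z\in\{0,1\}^k$. Set $\phi(i,z)=z$, and give the separator any label. Put $w_i=(i,0)$ and $w=w_{2-n}\cdots w_N$.

There is one model for each $\mathcal A\subseteq[N]$ of size $A$. For each maximal interval $[a,a']$ of $\mathcal A$ in turn, this model emits

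1. the $n-1$ tokens preceding $w_a$ in $w$, deterministically;
2. the tokens $(i,X_i)$ for $a\le i\le a'$, with each $X_i$ drawn from $P_X$;
3. the separator, deterministically.

If every $X_i$ is $0$, the attack outputs $w$. Otherwise it outputs the empty text.

Consider the pair of texts in the first case. The $N$ contexts of $w$ are distinct, and $x=0$. For $i\in\mathcal A$, the context of $w_i$ occurs exactly once in generation, directly before $w_i$. Thus $f_i=f$ by Lemma 7. For $i\notin\mathcal A$, the context is either absent or followed by a deterministic separator, so $f_i=u$. The profile is $(A,B,p)$.

*The bound.* The received text is the same for every $\mathcal A$. Choose $\mathcal A$ uniformly at random. The resulting seed density is invariant under permutations, so Lemma 5 applies. In it, $q(T)$ is the probability that $A$ independent draws from $f$ and $B$ independent draws from $u$ together have the type of $T$.

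We use the standard estimate $P^j(T_Q)\ge(j+1)^{-2^k}e^{-jD(Q\|P)}$ for the class $T_Q$ of a type $Q$ with denominator $j$ (Csiszár & Körner, 2011, Chapter 2). Approximate $Q_1$ by types with denominator $A$ inside its support, and $Q_0$ by types with denominator $B$. If $\varepsilon=1$, any choice on the $B=o(N)$ silent positions will do. The class $T$ of the combined type satisfies

$$q(T)\ge e^{-N(\Gamma+o(1))},\qquad \lambda_T\ge e^{N(R-D(\bar Q\|u)-o(1))}.$$

Since $M\to\infty$, Lemma 5 applies for every fixed $\delta>0$ once $N$ is large. By (9), the error averaged over $\mathcal A$ and $m$ is at least $e^{-N(E(R)+o(1))}$, uniformly over codes and decoders. Some $\mathcal A$ does at least as badly as this average.

If $R>C$, choose $f\in\mathcal F_0$ attaining $C$. Under $q$, the type converges in probability to $\varepsilon f+(1-\varepsilon)u$. Hence $\lambda_T\ge e^{N(R-C)/2}$ with probability tending to one. The second inequality of Lemma 5 then gives $P_e\to1$. □

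*Remark.* These texts need not be rare. Let the model repeat the construction many times on disjoint sets of tokens, and let the attack use the first round in which every $X_i$ is $0$. The law of that round's index depends on neither $\mathcal A$ nor $m$, and the argument applies to each index. The same lower bound then holds on an event of probability as close to one as desired.

## E EFFICIENT DECODING

*Proof of Theorem 3.* Choose $\eta\in(0,1/2)$ and $\zeta>0$ with $R/(1-2\eta)<C-3\zeta$.

*The score.* Let $Q^*$ minimize $D(\cdot\|u)$ on the convex set $\mathcal Q=\{\varepsilon f+(1-\varepsilon)u:f\in\mathcal F\}$. Since $p>0$, this set contains a law of full support. So $Q^*$ has full support too, for otherwise the derivative towards that law would be $-\infty$. First-order optimality gives $\mathbb E_Q\ln(Q^*/u)\ge C$ for all $Q\in\mathcal Q$. Round $\ln(Q^*/u)$ down to a rational-valued function $\psi$, so that

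$$\mathbb E_ue^\psi\le1,\qquad \mathbb E_Q\psi\ge C-\zeta\quad(Q\in\mathcal Q).$$

Under the profile $(A,B,p)$, the average law of the $Z_i$ is within $o(1)$ of $\mathcal Q$. Also $e^{-\rho\psi}=1-\rho\psi+O(\rho^2)$. Thus, for a small fixed $\rho\in(0,1]$ and all large $N$,

$$\frac1N\sum_i\mathbb Ee^{-\rho\psi(Z_i)}\le1-\rho(C-2\zeta).\tag{11}$$

*The code.* Put $\beta=\lceil\log_2r\rceil$ and $n_1=\big\lceil\lceil r/\beta\rceil/(1-2\eta)\big\rceil$. For large $r$ we have $n_1\le2^\beta$. Encode $m$ as a Reed–Solomon codeword $c(m)$ of length $n_1$ and dimension $\lceil r/\beta\rceil$ over $\mathbb F_{2^\beta}$. The minimum distance exceeds $2\eta n_1$, so $\eta n_1$ symbol errors can be corrected in $O(n_1^2)$ field operations. A seed is a uniform triple $(\ell,G,a)\in[n_1]\times\mathbb F_2^{k\times\beta}\times\mathbb F_2^k$, and its label is $Gc_\ell(m)\oplus a$.

*The decoder.* For each index $\ell$, choose $\sigma\in\mathbb F_2^\beta$ to maximize

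$$\sum_{i:\ell_i=\ell}\psi(x_i\oplus G_i\sigma\oplus a_i).$$

Then decode the Reed–Solomon code. Each position is scored against $2^\beta\le2r=O(N)$ symbols, so the total time is $N^2\operatorname{polylog}N$.

*The error.* The mask makes the label independent of $(\ell,G)$. By Appendix A, the pairs $(\ell_i,G_i)$ are therefore independent, uniform and independent of $(Z_i)_i$. Condition on all $\ell_i$ and $Z_i$. Say that index $\ell$ *fails* if some wrong symbol scores at least as high as $c_\ell(m)$. Failures at different indices are independent, since they involve different matrices $G_i$. A wrong symbol has independent uniform mismatches. As in Lemma 2, index $\ell$ therefore fails with probability at most

$$2^{\rho\beta}\prod_{i:\ell_i=\ell}e^{-\rho\psi(Z_i)}.$$

Fix a set of $\alpha n_1$ indices and average over the $\ell_i$ and $Z_i$. By (11), all of these indices fail with probability at most

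$$2^{\rho\beta\alpha n_1}\prod_{i=1}^N\Big(1-\alpha+\alpha\,\mathbb Ee^{-\rho\psi(Z_i)}\Big)\le\exp\Big(\alpha\rho\big[\beta n_1\ln2-N(C-2\zeta)\big]\Big).$$

Since $(\beta n_1\ln2)/N\to R/(1-2\eta)<C-3\zeta$, this is at most $e^{-\alpha\rho\zeta N}$ for large $N$. A decoding error requires more than $\eta n_1$ failures. There are at most $2^{n_1}=e^{o(N)}$ sets of indices, so

$$\Pr(\hat m\ne m)\le e^{-\eta\rho\zeta N+o(N)}.\qquad\square$$
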